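# MINIMUM DISTANCE REGRESSION WITHOUT A SIEVE

Claude

*Autonomous unpublished manuscript*

Let $X_{n1},\dots,X_{nn}$ be independent, with $X_{ni}$ distributed as $F(g(i/n);dx)$, where the family $F$ is known and $g$ is not. We study Millar's minimum distance estimator when the distance is minimized over all $n$-vectors, with no sieve, penalty or shape constraint. The family must be smooth and satisfy a convexity condition, which holds for smooth positive shift densities and for natural exponential families with at least three support points. If $g$ is Hölder of order greater than $3/2$, then at each fixed interior point the estimator is asymptotically a kernel smoother with a random bandwidth of order $n^{-1/4}$. It converges at rate $n^{3/8}$ to a scale mixture of normal laws. The bandwidth can be computed from the fit, which gives pointwise confidence intervals with no smoothing parameter. In contrast, on a compactified parameter scale, the mean squared error averaged over any interior interval has exact order $n^{-1/2}$, and in the limit all of it lies on a random set of Lebesgue measure zero. The results hold for every coordinatewise minimizer.

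*Key words and phrases.* Minimum distance estimation, nonparametric regression, equivalent kernel, random bandwidth, tangent cone, obstacle problem.

## 1. Introduction.

Fix a known family $\{F(\theta;dx)\}$ of probabilities on the line, indexed by an interval $\Theta$. Suppose that $X_{n1},\dots,X_{nn}$ are independent and that $X_{ni}$ has law $F(g(i/n);dx)$ for an unknown function $g$. Millar (1982) estimated the values of $g$ by comparing

$$\hat F_n(s,t)=n^{-1}\sum_{i\le ns}I\{X_{ni}\le t\}\qquad\text{with}\qquad \bar F(a;s,t)=n^{-1}\sum_{i\le ns}F(a_i;t).$$

The estimate is the vector $a$ that makes these functions closest in $L^2(ds\,m(dt))$, where $m$ is a fixed probability. He showed that the estimate is $\sqrt n$ consistent in this weak distance even when $a$ is unrestricted. To obtain limit distributions for infinite dimensional models, he confined $a$ to a slowly growing sieve.

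This paper asks what the unrestricted estimate $\hat a$ looks like at a single design point. There are as many parameters as observations, so one might expect $\hat a_i$ to reproduce $X_{ni}$. Two classes of models, both with $m$ of full support, show what happens instead.

*Shift models.* Here $X_{ni}=g(i/n)+Z_i$, and the errors have a known smooth positive density. Although $\hat a_i$ is free to take any value, it is consistent when $g$ is smooth.

*Exponential models.* Here the density is proportional to $e^{\theta x}$. If there are two support points, as in the logit model, the fit does reproduce the data. With three or more, it behaves as in the shift model.

The main result describes this behavior. Assume the conditions of Section 2, and let $g$ be Hölder of order $\beta>3/2$. If $i/n\to s\in(0,1)$, then

$$\hat a_i-g(i/n)=\frac1{2n\hat b_i}\sum_j\exp\Big(-\frac{|j-i|}{n\hat b_i}\Big)\eta_j+o_p(n^{-3/8}).$$

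The $\eta_j$ are the values of the influence function of the one-sample Cramér–von Mises estimator. The bandwidth $\hat b_i$ is an explicit statistic, and $n^{1/4}\hat b_i$ converges in law to a strictly positive random variable. Thus the estimator smooths with a two-sided exponential kernel and chooses the bandwidth itself.

Standardizing by $\hat b_i$ gives an asymptotically normal pivot. The convergence is uniform over Hölder balls and over gross error contamination of order $n^{-1/2}$. The rate $n^{3/8}$ also holds uniformly when $\beta=3/2$, and for normal errors it is then the minimax rate.

The global error is much larger. The mean squared error averaged over an interior interval has order $n^{-1/2}$, rather than $n^{-3/4}$. The excess is concentrated on the contact set of an obstacle problem driven by white noise, and almost surely this set misses any given interior point.

Here is an informal explanation, for normal errors. An error $h$ in one fitted value shifts the fitted mean by $h$ and adds $h^2$ to the fitted spread. Errors of opposite sign cancel in the mean but not in the spread. The fit can therefore imitate chance overdispersion of the data, but not chance underdispersion. This one-sided constraint has a Lagrange multiplier of order $n^{-1/2}$, which acts as a ridge penalty centered at the unknown truth. Such a penalty, combined with a criterion based on partial sums, produces the bandwidth $n^{-1/4}$. The central step is to prove that the multiplier does not vanish at a fixed point.

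The closest earlier work is Millar's. His distance is a maximum mean discrepancy, and Alquier and Gerber (2024) give $n^{-1/2}$ bounds in such distances for general regression models. Their rates for the parameter require the distance to dominate the parameter error locally, which fails here. Balabdaoui, Doss and Durot (2021) use a Cramér–von Mises contrast for unlinked regression, under monotonicity. Webber and Reader (2025) propose a related distributional loss as a way to avoid overfitting in inverse problems. We know of no earlier pointwise rate or limit law for an unrestricted estimator of this type. Pointwise intervals without a smoothing parameter are known under shape constraints (Banerjee and Wellner, 2001; Deng, Han and Zhang, 2021). Here knowledge of the family replaces the shape constraint.

Several ideas come from elsewhere. Limits given by projection on a cone go back to Chernoff (1954). Our cone is a covariate-dependent version of the cone at a point mass in mixture models (Azaïs, Gassiat and Mercadier, 2009), and our multiplier is an analogue of Lindsay's (1983) gradient function. The exponent $1/4$ in the global error is familiar from overfitted mixtures (Chen, 1995; Zhang and Volgushev, 2026). Polyanskiy and Wu (2020) study a different kind of self-regularization in mixtures. Equivalent kernels for splines with a prescribed penalty are due to Silverman (1984).

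Sections 2 and 3 describe the model and its local structure. Section 4 states the main results, and Section 5 treats the examples. Sections 6 to 9 contain the proofs.

## 2. The model and the estimator.

Let $H=L^2(m)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $L_m=L^2([0,1];H)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.

We take $\Theta$ to be a compact interval, the laws $F(\theta;dx)$ being given on its interior $\Theta^\circ$. An unbounded parameter interval is first transformed by the arctangent, so fitted values may be infinite on the original scale. Write $\phi(\theta)=F(\theta;\cdot)\in H$. The following are assumed throughout.

(2.1) The map $\phi$ is $C^4$ on $\Theta^\circ$, with $\phi'\ne0$, and extends continuously to $\Theta$.

(2.2) The laws $F(\theta;dx)$, $\theta\in\Theta^\circ$, are mutually absolutely continuous.

(2.3) For each $\theta_0\in\Theta^\circ$ there is $y\in H$ such that $\langle y,\phi(\theta)\rangle$ has a unique minimum over $\Theta$ at $\theta_0$, with positive second derivative there.

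Condition (2.3) says that $\phi(\theta_0)$ is an exposed point of the convex hull of the family, in a second order sense.

Fix a nondegenerate compact interval $\Theta_0\subset\Theta^\circ$ and a constant $c>0$. For $3/2\le\beta\le2$, let $\Gamma_\beta$ consist of the functions $g:[0,1]\to\Theta_0$ satisfying

$$|g'|\le c,\qquad |g'(u)-g'(v)|\le c|u-v|^{\beta-1}.$$

A *model at $g$* specifies independent observations with laws

$$(1-\varepsilon_{ni})F(a_{ni};dx)+\varepsilon_{ni}G_{ni}(dx),$$

where $a_{ni}\in\Theta_0$, $|a_{ni}-g(i/n)|\le c/n$, $0\le\varepsilon_{ni}\le cn^{-1/2}$, and the $G_{ni}$ are arbitrary probabilities. This covers both point values of $g$ and Millar's cell averages. The model is *uncontaminated* if all $\varepsilon_{ni}=0$.

The estimator $\hat a$ is any measurable *coordinatewise minimizer* of $\|\bar F(a)-\hat F_n\|$ over $\Theta^n$. That is, changing one coordinate of $\hat a$ cannot decrease the distance. Every global minimizer qualifies. The criterion is the step function version from Millar's introduction. It does not involve the last coordinate, which plays no role below.

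The letter $C$ denotes constants depending only on the family, $m$, $\Theta_0$ and $c$.

## 3. Local structure.

Define $e(\theta_0,\theta)$ for $\theta_0\in\Theta^\circ$ and $\theta\in\Theta$ by

$$\phi(\theta)-\phi(\theta_0)=(\theta-\theta_0)\phi'(\theta_0)+(\theta-\theta_0)^2e(\theta_0,\theta),\tag{3.1}$$

with $e(\theta_0,\theta_0)=\phi''(\theta_0)/2$. By Taylor's formula, $e$ and its first two derivatives in $\theta_0$ are jointly continuous. They are therefore bounded on $\Theta_0\times\Theta$. Let $T(\theta_0)$ be the orthogonal projection of $H$ onto $\phi'(\theta_0)^\perp$.

Let $\Sigma(\theta)$ be the covariance operator of $I_{[X,\infty)}\in H$ when $X$ has law $F(\theta;dx)$. Its null space consists of the $y$ for which $\langle y,I_{[X,\infty)}\rangle$ is a.s. constant. By (2.2), neither this space nor the constant depends on $\theta$. Call its orthogonal complement $H_0$. Then differences of values of $\phi$ lie in $H_0$, and so do $\phi'$ and $e$.

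(3.2) LEMMA. *There is a $C^2$ map $\psi:\Theta_0\to H_0$ such that $\langle\psi(\theta_0),\phi'(\theta_0)\rangle=0$ and $\langle\psi(\theta_0),e(\theta_0,\theta)\rangle\ge1$ for all $\theta_0\in\Theta_0$, $\theta\in\Theta$.*

PROOF. The vector $y$ in (2.3) is orthogonal to $\phi'(\theta_0)$, and $\langle y,e(\theta_0,\cdot)\rangle>0$ on the compact set $\Theta$. Project $y$ onto $H_0$ and rescale it so that this function is at least 2. Then $T(\theta_1)y$ has the required properties for all $\theta_1$ near $\theta_0$. Combine these local choices by a partition of unity. ∎

**The empirical process.** Consider a sequence of models at functions $g_n\in\Gamma_\beta$. Put $\theta_j=g_n(j/n)$ and $\xi_j=I_{[X_{nj},\infty)}-\phi(\theta_j)$, and define

$$W_n(s)=n^{-1/2}\sum_{j\le ns}\xi_j,\qquad P_n(a)(s)=n^{-1/2}\sum_{j\le ns}\{\phi(a_j)-\phi(\theta_j)\}.$$

Thus $n^{1/2}\{\bar F(a)-\hat F_n\}=P_n(a)-W_n$.

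Call the sequence *convergent* if $g_n\to g$ in $C^1$ and $EW_n$ converges uniformly to a Lipschitz function $D:[0,1]\to H$. The index $n$ may run through a subsequence. Uncontaminated models at a fixed $g$ form a convergent sequence with $D=0$.

Every sequence of models has a convergent subsequence. Indeed, by Helly's theorem the vectors $n^{1/2}E\xi_j$ lie within $O(n^{-1/2})$ of a fixed compact convex subset of $H$, and the Arzelà–Ascoli theorem applies to both $g_n$ and $EW_n$.

Along a convergent sequence, $W_n\Rightarrow W$ in $L_m$. Here $W$ is a continuous $H$-valued Gaussian process with independent increments, mean $D$, and covariance $\int_0^s\Sigma(g(u))\,du$ at time $s$. This is the central limit theorem in Hilbert space: the summands are uniformly small, and the covariances and their traces converge.

The support of a centered Gaussian law on a Hilbert space is the orthogonal complement of the null space of its covariance. Hence $W$ has support $L^2([0,1];H_0)$ when $D=0$.

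**The cone and the multiplier.** Let $K\subset L_m$ be the closed convex cone generated by the functions

$$I_{[u,1]}(\cdot)\{\phi(\theta)-\phi(g(u))\},\qquad u\in[0,1],\ \theta\in\Theta,$$

and let $\pi$ be projection onto $K$. Let $\mathcal A(g)$ be the set of absolutely continuous $y:[0,1]\to H$ with $y'\in L_m$, $y(1)=0$, and

$$\langle y(u),\phi'(g(u))\rangle=0,\qquad\langle y(u),e(g(u),\theta)\rangle\ge0\qquad\text{for all }u,\theta.\tag{3.3}$$

By (3.1), these conditions say that $\langle y(u),\phi(\theta)-\phi(g(u))\rangle\ge0$ for all $u,\theta$. So the polar cone of $K$ is $\{y':y\in\mathcal A(g)\}$.

For $w\in L_m$, define

$$\Psi_w(s)=\int_s^1(\pi w-w)(u)\,du,\qquad \ell_w(s)=\min_{\theta\in\Theta}\langle\Psi_w(s),e(g(s),\theta)\rangle.$$

By the decomposition of $w$ into its projections on a cone and its polar, $\Psi_w$ solves the obstacle problem

$$\text{minimize }\|y'-w\|\text{ over }y\in\mathcal A(g).\tag{3.4}$$

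Moreover $\|\Psi_w'\|\le\|w\|$, $(\Psi_w',\pi w)=0$, and $\sup_s|\Psi_w(s)-\Psi_v(s)|\le\|w-v\|$. The function $\ell_w$ is continuous and nonnegative. Its zero set is the *contact set*.

The sample counterparts are the statistics

$$R_n=n^{1/2}\{\bar F(\hat a)-\hat F_n\},\qquad\Psi_n(s)=\int_s^1R_n(u)\,du.$$

(3.5) PROPOSITION. *Along a convergent sequence of models, $\|P_n(\hat a)-\pi W_n\|\to0$ in probability. Consequently $R_n$ converges in law in $L_m$, and $\sup_s|\Psi_n(s)-\Psi_{W_n}(s)|\to0$ in probability.*

(3.6) PROPOSITION. *Let $g\in\Gamma_{3/2}$ and let $D$ be Lipschitz. For every $s\in(0,1)$, $\ell_W(s)>0$ almost surely. In particular, the contact set $S=\{s:\ell_W(s)=0\}$ is a.s. a closed set of Lebesgue measure zero.*

These are proved in Sections 6 and 7.

## 4. Asymptotic distribution.

Define the bandwidth $\hat b_i\ge0$ by

$$\hat b_i^{\,2}=|\phi'(\hat a_i)|^{-2}\int_{i/n}^1\big\langle\bar F(\hat a;u,\cdot)-\hat F_n(u,\cdot),\,\phi''(\hat a_i)\big\rangle\,du.\tag{4.1}$$

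If $\hat a_i\notin\Theta^\circ$, or if the right side is negative, set $\hat b_i=0$ and set the pivot below equal to zero. Put

$$\eta_j=\frac{\langle\xi_j,\phi'(\theta_j)\rangle}{|\phi'(\theta_j)|^2},\qquad\sigma^2(\theta)=\frac{\langle\Sigma(\theta)\phi'(\theta),\phi'(\theta)\rangle}{|\phi'(\theta)|^4},\qquad b(s)^2=\frac{\langle\Psi_W(s),\phi''(g(s))\rangle}{|\phi'(g(s))|^2}.$$

The function $\sigma$ is known, continuous and positive. Since $\langle\Psi_W(s),\phi''(g(s))\rangle\ge2\ell_W(s)$, Proposition (3.6) shows that $b(s)>0$ a.s. Here is the main result.

(4.2) PROPOSITION. *Assume* (2.1)–(2.3). *Take a convergent sequence of models in $\Gamma_\beta$, $3/2\le\beta\le2$, and let $i=i_n$ satisfy $i/n\to s\in(0,1)$.*

(a) *We have $n^{1/4}\hat b_i\Rightarrow b(s)$ and*

$$\hat a_i-\theta_i=\frac1{2n\hat b_i}\sum_{j=1}^n\exp\Big(-\frac{|j-i|}{n\hat b_i}\Big)\eta_j+o_p(n^{-3/8})+O_p(n^{-\beta/4}).$$

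*In particular, $\hat a_i-\theta_i=O_p(n^{-3/8})$.*

(b) *If $\beta>3/2$, then*

$$\Big(W_n,\ n^{1/4}\hat b_i,\ \frac{2(n\hat b_i)^{1/2}(\hat a_i-\theta_i)}{\sigma(\hat a_i)}\Big)\Rightarrow(W,\ b(s),\ Z),$$

*where $Z$ is standard normal and independent of $W$. Hence*

$$n^{3/8}(\hat a_i-\theta_i)\Rightarrow\tfrac12\,\sigma(g(s))\,b(s)^{-1/2}Z.$$

When $D=0$, the support of $W$ is a linear space, and $b(s)$ is a continuous function of $W$, positively homogeneous of degree $1/2$. The law of $b(s)$ then has support $[0,\infty)$. So the bandwidth remains random in the limit, and the last limit law is not normal.

(4.3) COROLLARY. *Fix $s\in(0,1)$ and let $i=\lfloor ns\rfloor$.*

(a) *With the supremum taken over all models at functions in $\Gamma_{3/2}$,*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup P\{n^{3/8}|\hat a_i-g(s)|>t\}=0.$$

(b) *If $\beta>3/2$ and $z>0$, the interval*

$$\hat a_i\pm\frac{z\,\sigma(\hat a_i)}{2(n\hat b_i)^{1/2}}$$

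*covers $g(s)$ with probability tending to $P\{|Z|\le z\}$, uniformly over all models at functions in $\Gamma_\beta$.*

PROOF. A sequence of models violating either assertion would have a convergent subsequence. This contradicts (4.2), since $|g_n(s)-\theta_i|\le c/n$. ∎

For normal errors, the rate in (a) cannot be improved by any estimator (Tsybakov, 2009, Section 2.5). The pointwise limit laws transfer to any smooth reparametrization by the delta method.

To describe the global error, introduce the random measure

$$\mu_n=n^{-1/2}\sum_j(1-j/n)(\hat a_j-\theta_j)^2\,\delta_{j/n}.$$

Errors are measured here on the compact scale $\Theta$.

(4.4) PROPOSITION. *Fix $g\in\Gamma_{3/2}$ and suppose the models are uncontaminated.*

(a) *We have $\sup_nE\mu_n[0,1]<\infty$, and $\liminf_nE\mu_n(U)>0$ for every nonempty open interval $U\subset(0,1)$.*

(b) *The pairs $(W_n,\mu_n)$ are tight. In every limit $(W,\mu)$, the measure $\mu$ is a.s. carried by the null set $S$.*

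Thus $n^{-1}\sum_{j/n\in U}E(\hat a_j-\theta_j)^2$ has exact order $n^{-1/2}$ whenever $U$ stays away from 1, although the error at each fixed point of $U$ is $O_p(n^{-3/8})$.

## 5. Examples.

In this section $m$ has support $R^1$.

**5.A Shift models.** Let $F(\theta;t)=F(t-\theta)$, $-\infty\le\theta\le\infty$. Suppose the density $f$ is positive, has three bounded continuous derivatives, and has $f'$ integrable. The normal, logistic and Cauchy laws qualify. Conditions (2.1) and (2.2) are immediate.

Suppose (2.3) fails at $\theta_0$. By the separation theorem, the closed convex hull of the compact set $\{e(\theta_0,\theta):\theta\in\Theta\}$ meets the line spanned by $\phi'(\theta_0)$. So $\int e(\theta_0,\theta)\,\nu(d\theta)$ is a multiple of $\phi'(\theta_0)$ for some probability $\nu$. Both are bounded continuous functions of $t$, so the identity holds for every $t$.

On the original scale,

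$$\int F(t-\theta)f'(t-\theta_0)\,dt=-\int f(t-\theta)f(t-\theta_0)\,dt.$$

This has a unique minimum over $[-\infty,\infty]$ at $\theta_0$, with second derivative $\int(f')^2>0$. Integration against $f'(t-\theta_0)\,dt$ therefore sends every $e(\theta_0,\theta)$ to a positive number and sends $\phi'(\theta_0)$ to zero. This contradiction proves (2.3).

**5.B Exponential models.** Let the densities be proportional to $e^{\theta x}$, and let $\Theta$ be the closure in $[-\infty,\infty]$ of the natural parameter interval. Smoothness and (2.2) are standard. Since $F(\theta;t)$ is monotone in $\theta$, the map $\phi$ extends continuously to the endpoints.

Suppose there are support points $x_1<x_2<x_3$. Choose open intervals $J_1,J_2$ whose closures lie in $(x_1,x_2)$ and $(x_2,x_3)$, respectively. Put

$$\chi_1(x)=m(J_1\cap[x,\infty)),\qquad\chi_2(x)=m(J_2\cap(-\infty,x)).$$

Under $\theta_0$, the covariance of $X$ with $\chi_1(X)$ is negative, and its covariance with $\chi_2(X)$ is positive. The first fact shows that $\phi'(\theta_0)\ne0$. Choose $c_1,c_2>0$ so that $\chi=c_1\chi_1+c_2\chi_2$ is uncorrelated with $X$. For $y=c_1I_{J_1}-c_2I_{J_2}$, the function $\langle y,\phi(\theta)\rangle$ differs by a constant from $\Phi(\theta)=E_\theta\chi(X)$, and $\Phi'(\theta_0)=0$.

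The function $\chi$ first decreases and then increases, and it vanishes near $x_2$. Hence $\{\chi\le\Phi(\theta_0)\}$ is an interval with endpoints $t_1<x_2<t_2$. Both endpoints are finite, because $\chi(X)-\Phi(\theta_0)$ is orthogonal to $1$ and $X$. The same orthogonality gives

$$\Phi''(\theta_0)=E_{\theta_0}\big[\{\chi(X)-\Phi(\theta_0)\}(X-t_1)(X-t_2)\big]>0.$$

The kernel $e^{\theta x}$ does not increase the number of sign changes of a function, and preserves their order when the number is unchanged (Karlin, 1968, Chapter 5). Applied to $\chi$ minus constants, this shows that $\Phi$ is quasiconvex. Its strict local minimum at $\theta_0$ is therefore the unique minimum over $\Theta$, which proves (2.3).

If there are only two support points, the endpoints of $\Theta$ give the two point masses. Assigning to each observation its own point mass makes the distance zero, and this global minimizer is inconsistent. So the logit model is the only exception among nondegenerate natural exponential families.

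**5.C An explicit bandwidth.** In 5.B, suppose there are exactly three support points, $g\equiv\theta_0$, and $D=0$. Then $H_0$ is two dimensional, and (3.3) confines the $H_0$ component of $y(u)$ to a single ray. Let $v$ be the unit vector on this ray, and put $U(s)=\int_0^s\langle W(u),v\rangle\,du$, an integrated Brownian motion.

The solution of (3.4) is $(U-G)v$, where $G$ is the greatest nondecreasing convex minorant of $U$. Indeed, $G'$ is nonnegative and nondecreasing, and it is orthogonal to $(U-G)'$. Thus $b(s)^2$ is a constant multiple of $U(s)-G(s)$, and $S$ is the set where $U$ touches its minorant. Closely related contact sets occur in Burgers turbulence (Sinai, 1992).

## 6. Proof of (3.5).

Write $\hat P=P_n(\hat a)$. Replacing $\hat a_j$ by $\theta$ adds $n^{-1/2}I_{[j/n,1]}\{\phi(\theta)-\phi(\hat a_j)\}$ to $R_n$. This cannot decrease $\|R_n\|$, so for all $j$ and $\theta$,

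$$\langle\Psi_n(j/n),\phi(\theta)-\phi(\hat a_j)\rangle\ge-\tfrac12n^{-1/2}(1-j/n)\,|\phi(\theta)-\phi(\hat a_j)|^2.\tag{6.1}$$

This is the only property of $\hat a$ that will be used.

If $y'\in L_m$ and $y(1)=0$, then

$$(-y',P_n(a))=n^{-1/2}\sum_j\langle y(j/n),\phi(a_j)-\phi(\theta_j)\rangle.\tag{6.2}$$

Taking $y(u)=(1-u)\psi(g_n(u))$ and using (3.2), we obtain, for every $a\in\Theta^n$,

$$n^{-1/2}\sum_j(1-j/n)(a_j-\theta_j)^2\le C\|P_n(a)\|.\tag{6.3}$$

Now put $\theta=a_j$ in (6.1) and sum over $j$. By (3.1),

$$|\phi(a_j)-\phi(\hat a_j)|^2\le C(a_j-\theta_j)^2+C(\hat a_j-\theta_j)^2.$$

Hence (6.2) and (6.3) give

$$(\hat P-W_n,\ P_n(a)-\hat P)\ge-Cn^{-1/2}\big(\|P_n(a)\|+\|\hat P\|\big).\tag{6.4}$$

The choice $a=(\theta_j)$ yields

$$\|\hat P\|\le\|W_n\|+Cn^{-1/2}.\tag{6.5}$$

Since $W_n$ is tight, it suffices to prove a deterministic assertion: along any subsequence of data sets for which $W_n\to w$ in $L_m$, we have $\hat P\to\pi w$. By (6.5), we may assume that $\hat P$ converges weakly to some $P$.

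We first show that $P\in K$. Given $y\in\mathcal A(g)$, put $\delta_n=\sup|g_n-g|$ and

$$y_n(u)=T(g_n(u))y(u)+C_1\delta_n|y(u)|\,\psi(g_n(u)).$$

The maps $T$ and $e(\cdot,\theta)$ are Lipschitz on $\Theta_0$, uniformly in $\theta$. Therefore $y_n\in\mathcal A(g_n)$ if the constant $C_1$ is large enough. Also $y_n'\to y'$ in $L_m$, since $g_n\to g$ in $C^1$. By (6.2), $(y_n',\hat P)\le0$, and so $(y',P)\le0$. Thus $P$ lies in the bipolar of $K$, which is $K$.

Next let

$$v=\sum_lc_lI_{[u_l,1]}\{\phi(\vartheta_l)-\phi(g(u_l))\}$$

be a finite sum with $c_l>0$. For each $l$, set $a_j=\vartheta_l$ on $\lfloor c_ln^{1/2}\rfloor$ indices with $j/n=u_l+O(n^{-1/2})$, choosing these sets of indices to be disjoint. Set $a_j=\theta_j$ elsewhere. Then $P_n(a)\to v$, and (6.4) implies

$$\limsup\|\hat P\|^2\le(P-w,v)+(w,P).$$

By density, this holds for every $v\in K$. Taking $v=P$ shows that $\hat P\to P$ in norm. The inequality then reads $(P-w,v-P)\ge0$ for all $v\in K$, which says that $P=\pi w$. ∎

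## 7. Proof of (3.6).

The idea is that, at arbitrarily small scales around $s$, the noise pushes the solution of (3.4) strictly inside its constraint set. Write $\Psi=\Psi_W$, $A=1+\|W\|$ and $y_0=\psi(g(s))$.

**Favorable scales.** For small $r$, put

$$B_r(x)=r^{-1/2}\{W(s+rx)-W(s)\},\qquad -1\le x\le1.$$

As $r\to0$, $B_r$ converges in law in $L^2([-1,1];H)$ to a two-sided Brownian motion with covariance $\Sigma(g(s))$. The drift contributes only $O(r^{1/2})$. The limit has support $L^2([-1,1];H_0)$, and $y_0\in H_0$. So for each positive integer $M$, the event

$$\int_{-1}^1|B_r(x)+2Mxy_0|^2\,dx<1\tag{7.1}$$

has probability bounded away from zero as $r\to0$.

With positive probability, then, (7.1) occurs for infinitely many $r$ of the form $2^{-k}$. This is a tail event for the independent increments of $W$ over the sets $2^{-k-1}\le|u-s|\le2^{-k}$, so its probability is one. Thus, almost surely, for every $M$ the event (7.1) occurs at arbitrarily small $r$.

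Fix such a sample path. The integer $M$ will be chosen in terms of $A$. Then choose $r\le1/M$ satisfying (7.1), with $I=[s-r,s+r]\subset(0,1)$.

**A competitor.** Let $L$ be the affine function on $I$ that agrees with $\Psi$ at the endpoints. Since $\|\Psi'\|\le A$, we have $|L|\le A$ and $|L'|\le Ar^{-1/2}$. Put $d(u)=r-|u-s|$.

Let $v(u)$ be either $\phi'(g(u))$ or $e(g(u),\theta)$. Then $v'$ is bounded and Hölder of order $1/2$, uniformly in $\theta$. The function $f=\langle L,v\rangle$ has derivative $\langle L',v\rangle+\langle L,v'\rangle$, whose oscillation on $I$ is at most $CAr^{1/2}$. So $f$ differs from its own affine interpolant by a function that vanishes at the endpoints and has derivative at most $CAr^{1/2}$ in absolute value.

For $v=\phi'\circ g$, the interpolant is zero by (3.3). Hence $E(u)=L(u)-T(g(u))L(u)$ satisfies

$$|E'|\le CAr^{1/2},\qquad|E|\le CAr^{1/2}d.$$

For $v=e(g(\cdot),\theta)$, the interpolant is nonnegative. Hence

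$$\langle L(u),e(g(u),\theta)\rangle\ge-CAr^{1/2}d(u).$$

Define $y=\Psi$ outside $I$, and on $I$ put

$$y(u)=L(u)-E(u)+Mr^{-1/2}\{r^2-(u-s)^2\}\,\psi(g(u)).$$

This function is continuous at the endpoints of $I$, and it is orthogonal to $\phi'(g(u))$. Since $r^2-(u-s)^2\ge rd(u)$, there is a constant $C_1$ such that

$$\langle y(u),e(g(u),\theta)\rangle\ge(M-C_1A)\,r^{1/2}d(u),\qquad u\in I,\ \theta\in\Theta.\tag{7.2}$$

Thus $y\in\mathcal A(g)$ whenever $M\ge C_1A$.

**Comparison with the solution.** On $I$,

$$y'(u)=L'-2Mr^{-1/2}(u-s)y_0+O(Ar^{1/2}+Mr^{3/2}).$$

By (7.1) and $Mr\le1$, the function $y'-W$ is within $CAr$ of the constant $L'-W(s)$ in $L^2(I;H)$.

The variational inequality for (3.4) gives

$$\|y'-\Psi'\|^2\le(y'-W,\ y'-\Psi').$$

The function $y'-\Psi'$ is supported on $I$ and has integral zero. Constants may therefore be subtracted from $y'-W$, and we obtain $\|y'-\Psi'\|\le CAr$. Integrating from $s-r$ to $s$ gives $|y(s)-\Psi(s)|\le CAr^{3/2}$.

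Together with (7.2), this yields

$$\ell_W(s)\ge(M-C_2A)\,r^{3/2}$$

for a constant $C_2\ge C_1$ that does not depend on $M$ or $r$. Choosing $M>C_2A$ proves the first assertion. The second follows from Fubini's theorem. ∎

## 8. Proof of (4.2).

Write $h_j=\hat a_j-\theta_j$, $\Psi_j=\Psi_n(j/n)$, $R_j=R_n(j/n)$ and $\hat b=\hat b_i$. Let

$$I=\{j:|j-i|\le n^{7/8}\}.$$

Order symbols involving $j$ are uniform over $I$ unless stated otherwise.

**8A. Localization.** We have $|\Psi_n(u)-\Psi_n(s)|\le\|R_n\|\,|u-s|^{1/2}$. By (3.5), it follows that $\Psi_j=\Psi_{W_n}(s)+o_p(1)$. Hence

$$\langle\Psi_j,\phi'(\theta_j)\rangle=o_p(1),\qquad\min_\theta\langle\Psi_j,e(\theta_j,\theta)\rangle=\ell_{W_n}(s)+o_p(1).$$

Taking $\theta=\theta_j$ in (6.1) gives

$$h_j\langle\Psi_j,\phi'(\theta_j)\rangle+h_j^2\langle\Psi_j,e(\theta_j,\hat a_j)\rangle\le Cn^{-1/2}h_j^2.$$

Since $\ell_{W_n}(s)\Rightarrow\ell_W(s)$, which is a.s. positive by (3.6), we conclude that $\max_I|h_j|=o_p(1)$. In particular,

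$$n^{1/2}\hat b^2=\frac{\langle\Psi_{W_n}(s),\phi''(g(s))\rangle}{|\phi'(g(s))|^2}+o_p(1)\Rightarrow b(s)^2.\tag{8.1}$$

From now on we work on the event, of probability tending to one, that $\hat b>0$ and that $\hat a_j\in\Theta^\circ$ for all $j\in I$. Put $\kappa=1/(n\hat b)$ and $\tau_n=n^{3/4}\kappa$. Both $\tau_n$ and $1/\tau_n$ are $O_p(1)$.

Differentiating (6.1) at $\theta=\hat a_j$ gives $\langle\Psi_j,\phi'(\hat a_j)\rangle=0$. Put

$$p(u)=\phi'(g_n(u))/|\phi'(g_n(u))|^2.$$

Expanding $\phi'(\hat a_j)$ about $\theta_j$ and using (8.1), we find

$$\langle\Psi_j,p(j/n)\rangle=-n^{1/2}\hat b^2\,\{1+o_p(1)\}\,h_j.\tag{8.2}$$

**8B. A difference equation.** Let

$$\bar p_j=p(i/n)+p'(i/n)(j-i)/n,\qquad d_j=|(j-i)/n|^\beta.$$

Then $|\bar p_j-p(j/n)|\le Cd_j$. Define

$$z_j=-\langle\Psi_j,\bar p_j\rangle/(n^{1/2}\hat b^2)\quad\text{for }j\in I,$$

and $z_j=0$ for all other integers $j$. By (8.2),

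$$z_j=\{1+o_p(1)\}h_j+O_p(1)d_j.\tag{8.3}$$

Write $\Delta z_j=z_{j+1}-2z_j+z_{j-1}$. The definitions of $\Psi_n$ and $R_n$ give the exact identities

$$\Delta\Psi_j=-n^{-3/2}\{\phi(\hat a_j)-\phi(\theta_j)-\xi_j\},\qquad\Psi_{j+1}-\Psi_{j-1}=-n^{-1}(R_j+R_{j-1}).$$

Since $\bar p_j$ is affine in $j$, it follows that, when $j\pm1\in I$,

$$\kappa^{-2}\Delta z_j=\langle\phi(\hat a_j)-\phi(\theta_j)-\xi_j,\bar p_j\rangle+n^{-1/2}\langle R_j+R_{j-1},p'(i/n)\rangle.$$

The first term on the right is $\{1+o_p(1)\}h_j-\eta_j+O(d_j)$.

Put $\omega^2=2\cosh\kappa-2$, so that $\kappa^2/\omega^2=1+O_p(n^{-3/2})$. Set $\eta_j=0$ outside $\{1,\dots,n\}$. Using (8.3), we obtain an equation valid on all the integers:

$$z_j-\omega^{-2}\Delta z_j=\eta_j+\epsilon_jz_j+\rho_j,\qquad\sup_j|\epsilon_j|=o_p(1).\tag{8.4}$$

When $j\pm1\in I$, the remainder satisfies

$$|\rho_j|\le O_p(1)\big\{d_j+n^{-3/2}+n^{-1/2}(|R_j|+|R_{j-1}|)\big\}.$$

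For all other $j$ we take $\epsilon_j=0$. For these indices, $|j-i|\ge n^{7/8}-1$ and $\rho_j=O_p(n^{3/2})$ uniformly.

**8C. Solving the equation.** Let $k_j=\tanh(\kappa/2)e^{-\kappa|j|}$. Direct calculation shows that $k-\omega^{-2}\Delta k$ is the unit mass at zero. Since $z$ has finite support, (8.4) gives

$$z=k*(\eta+\epsilon z+\rho).\tag{8.5}$$

Introduce the norm

$$\|v\|_*=\kappa\sum_je^{-\kappa|j-i|/2}|v_j|.$$

For $\kappa\le1$, we have $|(k*v)_i|\le\|v\|_*$. We also have $\|k*v\|_*\le C\|v\|_*$, because $\sum_jk_je^{\kappa|j|/2}\le C$.

We first bound $\|\rho\|_*$. The terms $d_j$ contribute $O_p(\hat b^\beta)=O_p(n^{-\beta/4})$. Indices with $|j-i|\ge n^{7/8}-1$ contribute less than any power of $n$, in probability. By the Schwarz inequality, the terms involving $R_j$ contribute at most

$$O_p(1)\,\kappa^{1/2}\Big(n^{-1}\sum_{j\in I}|R_j|^2\Big)^{1/2}.$$

The expression in parentheses is the integral of $|R_n|^2$ over an interval shrinking to $s$. It is $o_p(1)$, because $R_n$ is tight in $L_m$. Consequently,

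$$\|\rho\|_*=O_p(n^{-\beta/4})+o_p(n^{-3/8}).\tag{8.6}$$

Next consider the noise. The $\eta_j$ are independent and bounded, with means $O(n^{-1/2})$. Hence the sums

$$S_j(x)=n^{-3/8}\sum_{|l-j|\le xn^{3/4}}\eta_l$$

satisfy $E|S_j(x)|\le C(1+x)$ for every integer $j$. For $\tau>0$, put

$$V_j(\tau)=\frac{\tau}{2}\,n^{-3/8}\sum_le^{-\tau|l-j|n^{-3/4}}\eta_l=\frac{\tau^2}2\int_0^\infty e^{-\tau x}S_j(x)\,dx.$$

The integral form shows that, for each $N>1$,

$$\sup_{n,j}E\sup_{1/N\le\tau\le N}\big\{|V_j(\tau)|+|V_j'(\tau)|\big\}<\infty.\tag{8.7}$$

Now $n^{3/8}(k*\eta)_j=\{1+O(\kappa^2)\}V_j(\tau_n)$. On the event $1/N\le\tau_n\le N$, the weights in $\|\cdot\|_*$ are bounded by nonrandom weights with bounded sum. Thus (8.7) gives $\|k*\eta\|_*=O_p(n^{-3/8})$.

By (8.5) and (8.6),

$$\|z\|_*\le O_p(n^{-3/8})+o_p(1)\|z\|_*,$$

and so $\|z\|_*=O_p(n^{-3/8})$. Evaluating (8.5) at $i$ now gives

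$$z_i=n^{-3/8}V_i(\tau_n)+o_p(n^{-3/8})+O_p(n^{-\beta/4}).$$

Since $d_i=0$, (8.3) gives $h_i=\{1+o_p(1)\}z_i$. Together with (8.1) and (8.7), this proves (a).

**8D. The limit law.** Let $W_n^0$ be $W_n$ with the summands indexed by $I$ removed. Then $E\|W_n-W_n^0\|^2=O(n^{-1/8})$. By (8.1) and the continuity of $w\mapsto\Psi_w(s)$, there is a positive function $\tau_n^0$ of $W_n^0$ such that $\tau_n-\tau_n^0=o_p(1)$.

By (8.7), $V_i(\tau_n)-V_i(\tau_n^0)=o_p(1)$. Removing from $V_i$ the summands outside $I$ causes a further error $o_p(1)$. The resulting process $V^0(\tau)$ is independent of $W_n^0$.

Uniformly for $\tau$ in compact subsets of $(0,\infty)$, the summands of $V^0(\tau)$ are $O(n^{-3/8})$, its mean is $O(n^{-1/8})$, and its variance is

$$\{\sigma^2(g(s))+o(1)\}\,\frac{\tau^2}{4}\,n^{-3/4}\sum_{l\in I}e^{-2\tau|l-i|n^{-3/4}}\ \longrightarrow\ \frac{\tau\sigma^2(g(s))}4.$$

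Apply Lindeberg's theorem conditionally on $W_n^0$. It shows that

$$\Big(W_n^0,\ \frac{2V^0(\tau_n^0)}{\sigma(g(s))(\tau_n^0)^{1/2}}\Big)\Rightarrow(W,Z),$$

with $Z$ standard normal and independent of $W$. When $\beta>3/2$, part (a) gives $n^{3/8}h_i=V^0(\tau_n^0)+o_p(1)$. Finally, $1/\tau_n=n^{1/4}\hat b$ and $\sigma(\hat a_i)\to\sigma(g(s))$ in probability. This proves (b). ∎

## 9. Proof of (4.4).

By (6.3) and (6.5),

$$\mu_n[0,1]\le C(\|W_n\|+1).$$

Since $E\|W_n\|\le C$, this proves the upper bound in (a) and the tightness in (b).

For the lower bound, fix $u_0\in U$. Choose a smooth function $\chi$ supported in $U$, with $0\le\chi\le1$ and $\chi(u_0)=1$. Put

$$y(u)=(1-u)\chi(u)\psi(g(u)).$$

By (3.1) and (6.2), $0\le(-y',\hat P)\le C\mu_n(U)$. By (3.5), the middle term converges in law to $(-y',\pi W)$.

Take $\theta\ne g(u_0)$ and let $v=I_{[u_0,1]}\{\phi(\theta)-\phi(g(u_0))\}$. Then $\pi v=v$ and $(-y',v)>0$, and $v$ belongs to the support of $W$. By continuity of $\pi$, the limit $(-y',\pi W)$ is positive with positive probability. Fatou's lemma completes the proof of (a).

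For (b), apply (6.2) with $y=\Psi_{W_n}$, which belongs to $\mathcal A(g)$. By (3.1) and (3.3),

$$0\le\int\ell_{W_n}\,d\mu_n\le(-\Psi_{W_n}',\hat P)=(-\Psi'_{W_n},\ \hat P-\pi W_n).$$

The last expression is $o_p(1)$ by (3.5). The map $(w,\mu)\mapsto\int\ell_w\,d\mu$ is continuous. Hence every limit satisfies $\int\ell_W\,d\mu=0$ a.s., so $\mu$ is carried by $S$. ∎

## 10. Limitations and questions.

(10A) *Knowledge of the family.* The smoothing comes from the known shape of $F(\theta;dx)$. The results allow contamination of order $n^{-1/2}$. They do not cover a fixed misspecification, such as a wrong error variance.

(10B) *Smoothness.* The estimator does not adapt. By (4.2), its pointwise rate remains $n^{3/8}$ even when $g$ is constant. We have not determined the rate below Hölder order $3/2$, where the curvature term in Section 7 can dominate the noise.

(10C) *The contact set.* The intervals in (4.3) are pointwise. Simultaneous inference would require control near $S$. The Hausdorff dimension of $S$, and the rate of convergence of $\hat a$ in $L^1$, are left open.

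## REFERENCES

ALQUIER, P. and GERBER, M. (2024). Universal robust regression via maximum mean discrepancy. *Biometrika* **111** 71–92.

AZAÏS, J.-M., GASSIAT, E. and MERCADIER, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.* **13** 301–327.

BALABDAOUI, F., DOSS, C. R. and DUROT, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* **22**, paper 172.

BANERJEE, M. and WELLNER, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29** 1699–1731.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

DENG, H., HAN, Q. and ZHANG, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49** 2021–2052.

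KARLIN, S. (1968). *Total Positivity*, Vol. I. Stanford Univ. Press.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

MILLAR, P. W. (1982). Optimal estimation of a general regression function. *Ann. Statist.* **10** 717–740.

POLYANSKIY, Y. and WU, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

SILVERMAN, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

SINAI, YA. G. (1992). Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.* **148** 601–621.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

WEBBER, G. and READER, A. J. (2025). Distributional consistency loss: beyond pointwise data terms in inverse problems. arXiv:2510.13972.

ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
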